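\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Lossy Computing with Fractional Sampling:\\ A Short Proof via Greedy Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder observes prescribed, possibly overlapping, fractions of two correlated memoryless sources, and a decoder estimates a symbol-by-symbol function of them. The rate-distortion trade-off for this problem was characterized by Liu, Simeone and Erkip through a reduction to the conditional rate-distortion theorem. This paper gives a short proof of their characterization for finite alphabets that invokes no coding theorem and uses neither random codebooks nor typical sequences. Words are added to the codebook as long as some word lowers the distortion by more than a threshold. The stopping condition, a change of measure and the weak law of large numbers then yield achievability. The argument is also shown to cover weighted sums of jointly Gaussian sources under quadratic distortion and, for finite alphabets, the excess-distortion criterion.
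\end{abstract}

\section{Introduction}

A sensor that spends energy on each measurement may be unable to acquire all the samples of the sources it monitors. Liu, Simeone and Erkip \cite{LSE} modeled this limitation by letting an encoder see a fraction $\theta_1$ of a source $S_1$ and a fraction $\theta_2$ of a correlated source $S_2$, with the two seen together for a fraction $\theta_{12}$ of the time. From a message of rate $R$, a decoder estimates $T=f(S_1,S_2)$ at every time instant. The main result of \cite{LSE}, stated there as Lemma~1, expresses the minimum distortion as an optimal division of the rate among the samples in which only $S_1$, only $S_2$, or both are seen. It is the starting point for the study of the best overlap in \cite{LSE}.

The proof in \cite{LSE} leaves the coding to the conditional rate-distortion theorem \cite{Gray}. For a related sampling model, Boda and Narayan \cite{BN} instead concatenate codes supplied by Shannon's theorem \cite{Shannon}. On either route, the real work is the construction of a good lossy code. The standard proofs draw a codebook at random and estimate the probability that all of its words miss the source sequence \cite[Sec.~9.3]{Gallager}, \cite[Sec.~10.5]{CT}. Later approaches rely on soft covering \cite{SCP}, on a Poisson process \cite{LEG}, or on the order statistics of the random codebook \cite{EF1,EF2}. Closest to this paper is the one-shot bound on the average distortion in \cite[Ch.~24]{PW}. Its proof writes the distortion of a random codebook of size $M$ as an integral of $M$th powers of tail probabilities, bounds these powers through a change of measure, integrates, and extracts a deterministic code.

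Here, that analysis is replaced by one observation: a distortion that starts at $a$ and stays nonnegative cannot drop $M$ times by more than $a/M$. Hence there is a codebook of at most $M$ words that no additional word improves by more than $a/M$. Averaging this statement over the output distribution of a test channel gives a bound of the form in \cite{PW}, which is all that achievability requires. A single codebook serves the whole block, so that no time-sharing variable or concatenation is needed either.

Greedy constructions have a long history. They include Feinstein's maximal channel codes \cite{Feinstein}, the maximization of submodular functions \cite{NWF}, and the selection of distortion balls in one-shot lossy coding \cite{SYM}. In particular, Luschgy and Pag\`es \cite{LP} average the gain from one new word over an auxiliary distribution in order to analyze greedy quantizers in a fixed dimension. We combine this device with the truncation of the likelihood ratio used in \cite{Gallager,PW}; we are not aware of an earlier use of this combination to prove a rate-distortion theorem. The treatment of the unobserved samples by a conditional expectation is due to \cite{DT,Wits}, and our converse is the textbook one \cite[Sec.~10.4]{CT}.

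The contribution of the paper is thus a proof, the characterization itself being that of \cite{LSE}. Section~II recalls the model. Section~III proves the characterization for finite alphabets, using only basic properties of mutual information and the weak law of large numbers. Section~IV covers the Gaussian setting to which it is applied in \cite{LSE}. The optimization of the overlap and the multi-hop model of \cite{LSE} are not revisited.

\section{System Model}

The pairs $(S_{1,i},S_{2,i})$, $i=1,\dots,n$, are independent copies of $(S_1,S_2)$, and $T_i=f(S_{1,i},S_{2,i})$. Distortion is measured by $d:\mathcal{T}\times\hat{\mathcal{T}}\to[0,\infty)$, where, as in \cite{LSE}, every $t$ has a reproduction $\hat t$ with $d(t,\hat t)=0$. Except in Section~IV and Appendix~\ref{app:gauss}, all alphabets are finite. Logarithms are in base 2 and $(x)^+=\max(x,0)$.

A \emph{sampling profile} is a triple $\theta=(\theta_1,\theta_2,\theta_{12})$ for which the four weights
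\begin{equation}
\alpha_1=\theta_1-\theta_{12},\quad \alpha_2=\theta_2-\theta_{12},\quad \alpha_{12}=\theta_{12},\quad \alpha_0=1+\theta_{12}-\theta_1-\theta_2
\end{equation}
are nonnegative. They sum to one. The time instants are divided in advance into classes $k=1,2,12,0$, in which the encoder sees only $S_1$, only $S_2$, both sources, and neither source, respectively. Class $k$ has $n_k$ instants, where $n_k$ is $n\alpha_k$ up to rounding. We only use the fact that $n_k/n\to\alpha_k$.

\textit{Definition 1}: A code of length $n$ and rate $R\geq0$ consists of an encoder, which maps the observed samples to one of $\lfloor2^{nR}\rfloor$ indices, and a decoder, which maps the index to a sequence $\hat T^n\in\hat{\mathcal{T}}^n$. Its distortion is $\frac1n\sum_{i=1}^nE[d(T_i,\hat T_i)]$.

\textit{Definition 2}: For a given profile $\theta$, the pair $(R,D)$ is \emph{achievable} if, for each $\epsilon>0$, codes of rate $R$ and distortion at most $D+\epsilon$ exist for all large $n$. The \emph{distortion-rate function} $D(R,\theta)$ is the infimum of the values $D$ for which $(R,D)$ is achievable, and the \emph{rate-distortion function} $R(D,\theta)$ is the corresponding infimum over $R$. Finally, $D_{min}(\theta)=\lim_{R\to\infty}D(R,\theta)$.

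\section{Rate-Distortion Trade-Off with Fractional Sampling}

In this section, we state and prove the characterization of \cite{LSE}. We first introduce the single-letter quantities that appear in it.

\textit{Definition 3}: Let $U_1=S_1$, $U_2=S_2$, $U_{12}=T$, and let $U_0$ be a constant. A \emph{test channel} for class $k$ generates $\hat T$ from $U_k$, so that $T-U_k-\hat T$ is a Markov chain. Let $\A_k$ be the set of real pairs $(r,\delta)$ such that some test channel has $I(U_k;\hat T)\leq r$ and $E[d(T,\hat T)]\leq\delta$. Define
\begin{equation}
D_k(r)=\min\{\delta:(r,\delta)\in\A_k\},\qquad R_k(\delta)=\min\{r:(r,\delta)\in\A_k\},
\end{equation}
and $D_{k,min}=\lim_{r\to\infty}D_k(r)$. Also, let $t_0$ attain $D_{max}=\min_{\hat t}E[d(T,\hat t)]$.

Thus $D_{12}(\cdot)$ is the ordinary distortion-rate function of $T$, while $D_1(\cdot)$ and $D_2(\cdot)$ are the indirect ones. For $r\geq\log|\hat{\mathcal{T}}|$ the rate constraint is inactive, so that $D_k(r)=D_{k,min}=\min_gE[d(T,g(U_k))]$. In particular, $D_{12,min}=0$.

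\begin{theorem}[{\cite[Lemma~1]{LSE}}]\label{thm:main}
Let the alphabets be finite. For every sampling profile $\theta$ and every $R\geq0$,
\begin{equation}\label{eq:DR}
D(R,\theta)=\min\ \alpha_1D_1(r_1)+\alpha_2D_2(r_2)+\alpha_{12}D_{12}(r_{12})+\alpha_0D_{max},
\end{equation}
where the minimum is over $r_1,r_2,r_{12}\geq0$ with $\alpha_1r_1+\alpha_2r_2+\alpha_{12}r_{12}\leq R$, and
\begin{equation}\label{eq:Dmin}
D_{min}(\theta)=\alpha_1D_{1,min}+\alpha_2D_{2,min}+\alpha_0D_{max}.
\end{equation}
For every $D\geq D_{min}(\theta)$,
\begin{equation}\label{eq:RD}
R(D,\theta)=\min\ \alpha_1R_1(\delta_1)+\alpha_2R_2(\delta_2)+\alpha_{12}R_{12}(\delta_{12}),
\end{equation}
where the minimum is over $\delta_k\geq D_{k,min}$ with $\alpha_1\delta_1+\alpha_2\delta_2+\alpha_{12}\delta_{12}+\alpha_0D_{max}\leq D$. Terms of zero weight are omitted.
\end{theorem}

The statement in \cite{LSE} is the same, written in the variables $\alpha_kr_k$ and $\alpha_k\delta_k$. Before proving it, we isolate the only step in which a code is constructed.

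\subsection{A Greedy Codebook}

Let $(X,Y)$ have distribution $p(x,y)$ and likelihood ratio $L(x,y)=p(x,y)/(p(x)p(y))$. Given a function $\bar d(x,y)\geq0$ and a set $\C$ of words $y$, write $\bar d(x,\C)=\min_{y\in\C}\bar d(x,y)$.

\begin{lemma}\label{lem:greedy}
Fix a word $y_0$ and let $a=E[\bar d(X,y_0)]$. For every integer $M\geq1$ and every $\gamma>0$, there is a codebook $\C$ of at most $M$ words such that
\begin{equation}\label{eq:greedy}
E[\bar d(X,\C)]\leq E[\bar d(X,Y)]+\frac{\gamma a}{M}+E\big[\bar d(X,y_0)1_{\{L(X,Y)>\gamma\}}\big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Start from $\C=\{y_0\}$. As long as there is a word whose insertion lowers $E[\bar d(X,\C)]$ by more than $a/M$, insert it. Since this expectation starts at $a$ and is nonnegative, at most $M-1$ words are inserted.

For the final codebook, let $G(x,y)=(\bar d(x,\C)-\bar d(x,y))^+$. Inserting $y$ would lower the distortion by exactly $E[G(X,y)]$, so $E[G(X,y)]\leq a/M$ for every $y$. Since $p(x,y)\leq\gamma p(x)p(y)$ wherever $L\leq\gamma$,
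\begin{equation}\label{eq:change}
E\big[G(X,Y)1_{\{L(X,Y)\leq\gamma\}}\big]\leq\gamma\sum_yp(y)E[G(X,y)]\leq\frac{\gamma a}{M}.
\end{equation}
Where $L>\gamma$, use $G(x,y)\leq\bar d(x,y_0)$. Taking expectations in $\bar d(X,\C)\leq\bar d(X,Y)+G(X,Y)$ now gives (\ref{eq:greedy}).
\end{IEEEproof}

\subsection{The Achievable Region}

Each set $\A_k$ is convex, since mutual information is convex and distortion is linear in the test channel. It is closed, since both are continuous on the compact set of test channels. It contains $(0,D_{max})$, by the choice $\hat T=t_0$. Moreover, if $I(U_k;\hat T)=0$, then $\hat T$ is independent of $T$ and its distortion is at least $D_{max}$. In particular, $\A_0=[0,\infty)\times[D_{max},\infty)$.

Consider the weighted sum of these sets,
\begin{equation}
\A=\Big\{\sum_k\alpha_k(r_k,\delta_k):\ (r_k,\delta_k)\in\A_k,\ k=1,2,12,0\Big\}.
\end{equation}
It is convex and contains $(0,D_{max})$, and increasing a coordinate of one of its points gives another. It is also closed, being a finite sum of closed subsets of the nonnegative quadrant.

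\begin{proposition}\label{prop:region}
For finite alphabets, $(R,D)$ is achievable if and only if $(R,D)\in\A$.
\end{proposition}

\begin{IEEEproof}
Let $X_i$ be the copy of $U_k$ at time $i$, where $k$ is the class of $i$. The pairs $(T_i,X_i)$ are independent, and the encoder can compute $X^n$.

\emph{Achievability.} Let $(R,D)\in\A$. If $R=0$, then $r_k=0$ and hence $\delta_k\geq D_{max}$ for every class of positive weight. So $D\geq D_{max}$, and the constant output $t_0$ suffices.

Let $R>0$ and $0<\epsilon<1$. As $(1-\epsilon)(R,D)+\epsilon(0,D_{max})\in\A$, there are test channels whose mutual informations $r_k$ and distortions $\delta_k$ satisfy
\begin{equation}\label{eq:slack}
\sum_k\alpha_kr_k\leq(1-\epsilon)R,\qquad\sum_k\alpha_k\delta_k\leq D+\epsilon D_{max}.
\end{equation}
Pass each $X_i$ independently through the test channel of its class to obtain $Y_i$, and set
\begin{equation}\label{eq:dbar}
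\bar d(x^n,y^n)=\frac1n\sum_{i=1}^nE[d(T_i,y_i)\,|\,X_i=x_i].
\end{equation}
Any sequence $Z^n$ generated from $X^n$ alone is conditionally independent of $T_i$ given $X_i$, and therefore has distortion $E[\bar d(X^n,Z^n)]$.

Apply Lemma~\ref{lem:greedy} to $(X^n,Y^n)$ with $y_0=(t_0,\dots,t_0)$, $M=\lfloor2^{nR}\rfloor$ and $\gamma=2^{n(1-\epsilon/2)R}$, noting that $a=D_{max}$. The encoder sends the index of a word $y^n\in\C$ that minimizes $\bar d(X^n,y^n)$, and the decoder outputs that word. By (\ref{eq:greedy}), the distortion of this code is at most
\begin{equation}\label{eq:three}
\sum_k\frac{n_k}{n}\delta_k+\frac{\gamma}{M}D_{max}+\Big(\max_td(t,t_0)\Big)\Pr[L(X^n,Y^n)>\gamma].
\end{equation}
The first term tends to $\sum_k\alpha_k\delta_k$, and the second to zero. Furthermore, $\log L(X^n,Y^n)$ is a sum of $n$ independent terms, those of class $k$ being identically distributed with mean $r_k$. By the weak law of large numbers, $\frac1n\log L(X^n,Y^n)$ tends in probability to $\sum_k\alpha_kr_k<(1-\epsilon/2)R$, so the third term vanishes as well. The limit of (\ref{eq:three}) is thus at most $D+\epsilon D_{max}$, and $\epsilon$ is arbitrary.

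\emph{Converse.} Let $(R,D)$ be achievable and $0<\epsilon<1$. Take a code of rate $R$ and distortion at most $D+\epsilon$, with $n$ so large that $n_k/n\geq(1-\epsilon)\alpha_k$ for all $k$. As the $X_i$ are independent,
\begin{equation}\label{eq:conv}
nR\geq I(X^n;\hat T^n)=\sum_{i=1}^nI(X_i;\hat T^n,X^{i-1})\geq\sum_{i=1}^nI(X_i;\hat T_i).
\end{equation}
The chain $T_i-X_i-\hat T_i$ is Markov. This is trivial in class $12$, where $X_i=T_i$. In the other classes, $\hat T_i$ is a function of $X_i$ and of samples at other times, which are independent of $(T_i,X_i)$. Hence $(I(X_i;\hat T_i),E[d(T_i,\hat T_i)])\in\A_k$ for each $i$ in class $k$, and by convexity the average $(r_k,\delta_k)$ of these points over the class is in $\A_k$. (An empty class has $\alpha_k=0$ and is ignored.) By (\ref{eq:conv}) and the distortion constraint, we have, coordinatewise,
\[
(1-\epsilon)\sum_k\alpha_k(r_k,\delta_k)\leq\sum_k\frac{n_k}{n}(r_k,\delta_k)\leq(R,D+\epsilon).
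\]
So $(R,D+\epsilon)/(1-\epsilon)\in\A$. Let $\epsilon\to0$ and use the closedness of $\A$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:region}, $D(R,\theta)$ and $R(D,\theta)$ are the smallest values of one coordinate on the closed set $\A$ when the other is fixed. In either minimization, the best point of $\A_0$ is $(0,D_{max})$. In the other classes, the best $\delta_k$ for a given $r_k$ is $D_k(r_k)$, which gives (\ref{eq:DR}), and the best $r_k$ for a given $\delta_k$ is $R_k(\delta_k)$, which gives (\ref{eq:RD}). Finally, (\ref{eq:DR}) is never below the right-hand side of (\ref{eq:Dmin}), and the feasible choice $r_1=r_2=r_{12}=R$ approaches it as $R\to\infty$.
\end{IEEEproof}

\begin{remark}
The bound in \cite[Ch.~24]{PW} has $e^{-M/\gamma}$ in place of $\gamma/M$, for $M+1$ words. The theorem does not need this sharper form, but for finite alphabets and $\gamma\geq1$ it follows from the same computation. Let $B$ be the sum of the first and last terms on the right of (\ref{eq:greedy}). The proof of Lemma~\ref{lem:greedy} shows that $E[\bar d(X,\C)]-B\leq\gamma\max_yE[G(X,y)]$ for every $\C$ containing $y_0$. As in \cite{NWF}, inserting the best word $M$ times therefore leaves an excess over $B$ of at most $a(1-1/\gamma)^M\leq ae^{-M/\gamma}$.
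\end{remark}

\begin{remark}
It is noted in \cite{LSE} that the results persist if the probability of exceeding distortion $D+\epsilon$ is required to vanish. For finite alphabets, Appendix~\ref{app:excess} derives this from Lemma~\ref{lem:greedy} by changing $\bar d$.
\end{remark}

\section{Gaussian Sources}

In this section, $S_1$ and $S_2$ are jointly Gaussian with zero means, unit variances and correlation coefficient $\rho\in[-1,1]$. The target is $T=w_1S_1+w_2S_2$ for arbitrary real weights, and $d(t,\hat t)=(t-\hat t)^2$ with $\hat{\mathcal{T}}=\mathbb{R}$. Let $\sigma^2$ be the variance of $T$ and $\sigma_k^2$ that of $E[T|U_k]$, so that
\[
\sigma_1^2=(w_1+\rho w_2)^2,\quad\sigma_2^2=(w_2+\rho w_1)^2,\quad\sigma_{12}^2=\sigma^2,\quad\sigma_0^2=0.
\]

\begin{proposition}\label{prop:gauss}
In this setting, Proposition~\ref{prop:region} and Theorem~\ref{thm:main} hold with $D_{max}=\sigma^2$ and
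\begin{equation}\label{eq:gauss}
D_k(r)=\sigma^2-\sigma_k^2\left(1-2^{-2r}\right),\qquad r\geq0,
\end{equation}
where a rate is taken to be $+\infty$ when no finite rate meets the distortion constraint.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

No quantization of the sources or truncation of the distortion measure is involved, since the greedy procedure terminates whenever $a$ is finite.

\section{Conclusions}

We gave a direct proof of the characterization in \cite{LSE} of lossy computing with fractional sampling, for finite alphabets and for weighted sums of jointly Gaussian sources under quadratic distortion. The only property required of the codebook is that no single new word improves it by much. The profile $\theta=(1,1,1)$ gives Shannon's rate-distortion theorem for these sources, and $\theta=(1,0,0)$ gives its indirect version. It would be interesting to find similar arguments for problems that call for binning, such as those with side information at the decoder only.

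\appendices

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

Here $t_0=0$. We check the three places in Section~III at which finiteness was used.

\emph{1) The sets $\A_k$.} We use the following single-letter identity \cite[proof of Thm.~10.3.2]{CT}. If $V$ is Gaussian with variance $s^2$, the minimum of $E[(V-\hat T)^2]$ subject to $I(V;\hat T)\leq r$ is $s^22^{-2r}$. It is attained by a constant $\hat T$ if $r=0$ or $s=0$, and otherwise by a nondegenerate jointly Gaussian pair $(V,\hat T)$.

Take $V=E[T|U_k]$. For every test channel, orthogonality gives
\[
E[(T-\hat T)^2]=\sigma^2-\sigma_k^2+E[(V-\hat T)^2].
\]
Also $I(U_k;\hat T)\geq I(V;\hat T)$, with equality when $\hat T$ is generated from $V$. Hence $\A_k=\{(r,\delta):r\geq0,\ \delta\geq D_k(r)\}$ with $D_k$ as in (\ref{eq:gauss}). This set is closed and convex, and the test channels in (\ref{eq:slack}) may be taken to be the constant or Gaussian ones just described.

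\emph{2) The likelihood ratio.} For these channels, the law of $(X^n,Y^n)$ has a density $L$ with respect to the product of its marginals. Each term of $\log L$ is zero or a quadratic polynomial in Gaussian variables. It is therefore integrable, and the weak law applies. The proof of Lemma~\ref{lem:greedy} is unchanged, with an integral in place of the sum in (\ref{eq:change}).

\emph{3) The last term of (\ref{eq:three}).} Since $\bar d(X^n,y_0)=\frac1n\sum_iE[T_i^2|X_i]$, Jensen's inequality bounds its second moment by $E[T^4]=3\sigma^4$. By the Cauchy--Schwarz inequality, the last term of (\ref{eq:greedy}) is at most $\sqrt3\,\sigma^2\Pr[L(X^n,Y^n)>\gamma]^{1/2}$, which tends to zero.

The converse and the proof of Theorem~\ref{thm:main} apply as written.

\section{Excess-Distortion Criterion}\label{app:excess}

Let the alphabets be finite and write $d_n(t^n,y^n)=\frac1n\sum_id(t_i,y_i)$. We show that $(R,D)\in\A$ if and only if, for every $\eta>0$, some sequence of codes of rate $R$ has $\Pr[d_n(T^n,\hat T^n)\geq D+\eta]\to0$.

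Since $d$ is bounded, such codes have distortion at most $D+\eta+o(1)$. Their existence for every $\eta$ thus implies $(R,D)\in\A$, by Proposition~\ref{prop:region}.

Now let $(R,D)\in\A$. For $R=0$, use the constant output $t_0$ and the weak law. For $R>0$, repeat the achievability proof with $\epsilon D_{max}<\eta$, replacing (\ref{eq:dbar}) by
\[
\bar d(x^n,y^n)=\Pr[d_n(T^n,y^n)\geq D+\eta\,|\,X^n=x^n].
\]
The left-hand side of (\ref{eq:greedy}) is then the excess-distortion probability of the code. The first term on the right equals $\Pr[d_n(T^n,Y^n)\geq D+\eta]$, which vanishes by (\ref{eq:slack}) and the weak law. The other two terms vanish as before, because $\bar d\leq1$.

\end{document}
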